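# The Online Cost of Personalized $w$-Event Privacy: Tight Bounds for Budget Allocation under Error Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under personalized $w$-event privacy, each user limits the privacy budget spent in a window of their own length. All users share one release per time slot, so the curator must decide whose budget to spend without knowing how accurate later releases need to be. We determine the cost of this uncertainty. Each slot announces a public error tolerance, and we assume that some offline budget allocation meets all tolerances. For fixed requirements of at most $M$ distinct kinds, the smallest worst-case factor by which an online allocation must exceed the tolerances is $\Theta(\log M/\log\log M)$. For dynamic forward requirements with windows of length at most $W$, it is $\Theta(\log\log W/\log\log\log W)$, and fixed requirements already force this much. The upper bounds are deterministic and independent of the number of users and the stream length. The lower bounds also hold for every online mechanism that reads only the counts within each class of users with equal requirements, even if it uses correlated noise and keeps no budget account.

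**Keywords:** Differential privacy · Stream data · Personalized privacy · Competitive analysis · Lower bounds

## 1 Introduction

Monitoring services publish statistics continuously, and the accuracy they need changes over time. A rough count may do on a quiet road, while an incident calls for a precise one. The $w$-event model [2] supports such services by bounding the privacy loss in every window of $w$ slots.

Du et al. [1] let each user choose a window and a budget, either once (the fixed setting) or at every slot (the dynamic setting). Their mechanisms allocate per-user budgets and then choose a common noise level, sampling away users who cannot afford it. They identify an online feasibility problem: each shared release must respect past spending and leave room for the future. They prove error upper bounds for four allocation rules, but neither a lower bound nor a comparison with the best allocation in hindsight.

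We ask how close any online rule can come to that allocation. The needed accuracy is given by a tolerance $\sigma_t$, revealed at slot $t$. In [1] the noisy dissimilarity plays a similar role, since a release is made only if its root error is smaller. Our tolerances are public and independent of the data, which separates allocation from change detection. A release meets tolerance $\sigma$ by leaving out at most $\sigma$ users, possibly fractionally, and charging the others $1/\sigma$ each.

**Example 1.** There are 100 passengers with window 4 and budget $0.01$, and 100 drivers with window 8 and budget $0.03$. Slot 1 has tolerance 100, so either group may be left out while the other pays $0.01$. Consider two continuations.

- Slot 2 has tolerance 50. This can be met exactly when the passengers paid nothing at slot 1 and the drivers paid $0.01$.
- Slots 5 to 8 have tolerance 100. This can be met only if the drivers paid nothing at slot 1.

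Both sequences are feasible, but no decision at slot 1 suits both.

*Challenges.* Three difficulties stand between this example and a tight bound.

(1) **Many accuracy scales.** A user who should have been left out may be charged at every scale of tolerance, and these charges add up.

(2) **Overlapping requirements.** A dynamic user has many active windows, and leaving the user out helps all of them at once.

(3) **Mechanisms without accounts.** A private mechanism need not divide its budget among slots. A lower bound for allocations does not by itself apply to it.

*Contributions.* All ratios below compare with the best offline allocation.

- For fixed requirements of at most $M$ kinds, we give an $O(\log M/\log\log M)$-competitive allocation in Section 4. The ratio is at most 2 if the requirements are totally ordered by strictness.
- For forward requirements with windows at most $W$, we give an $O(\log\log W/\log\log\log W)$-competitive allocation in Section 5.
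- We prove matching lower bounds in Section 6, for all online allocations and for all online mechanisms that read only per-class counts.

Hence no allocation rule in the framework of [1] stays within a constant factor of hindsight, even with fixed requirements. As a function of $W$, dynamic forward requirements raise the worst-case ratio by only a constant factor.

## 2 Related Work

We group earlier work into private stream release, personalized privacy, and online scheduling.

### 2.1 Stream Release under $w$-Event Privacy

Kellaris et al. [2] introduce the model together with budget distribution and absorption. Li et al. [5] adapt sampling and allocation to the data. Both assume one requirement for everyone, so the question of whom to charge does not arise. Du et al. personalize the model centrally [1] and locally [6]. Luo et al. [15] schedule the budgets of data blocks among competing tasks. We know of no earlier competitive bound for the problem studied here.

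### 2.2 Personalized Privacy and Lower Bounds

Jorgensen et al. [3] handle personal budgets by sampling, and Alaggan et al. [4] by weighting. We use the latter. Optimal error for a single personalized release is studied in [7, 8, 9], where the budgets are given rather than allocated over time.

Lower bounds for pure privacy usually use packing [10]. Our argument needs to add privacy costs across accuracy scales. It does so by combining a derivative bound with the integration by parts of fingerprinting arguments [11].

### 2.3 Online Scheduling

With a constant tolerance and one window per user, our problem is a form of online machine minimization. Leaving a user out corresponds to running a job, and the budget corresponds to its laxity. For $m$ machines, Chen, Megow and Schewior [12] obtain ratio $O(\log m)$, and $O(1)$ for laminar windows. Im et al. [13] obtain $O(\log\log m)$.

Our upper bounds borrow four ideas:

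- the numbered laxity accounts of [12];
- the enlargement of a set of times, as in [12, 13];
- priority for short jobs [13];
- the level-by-level analysis of greedy assignment [14].

We prove the versions we need. The new features are a capacity that varies online and users with overlapping windows. The first already changes the answer: for essentially laminar windows, the ratio becomes unbounded.

## 3 Problem Settings

### 3.1 Streams and Requirements

User $i\in[n]$ holds a bit $x_{i,t}$ at slot $t$. The curator publishes an estimate $r_t$ of $c_t=\sum_i x_{i,t}$.

**Definition 1 (Requirement).** A requirement is a triple $(i,I,E)$, where $I$ is an interval of slots and $E>0$. A mechanism satisfies it if changing the bits $x_{i,t}$, $t\in I$, changes the probability of every output event by a factor of at most $e^E$.

In the *fixed* setting, user $i$ imposes budget $E_i$ on every interval of $w_i$ slots. Users with equal pairs $(w_i,E_i)$ form a *class*, and there are at most $M$ classes. In the *dynamic* setting, each user may declare at each slot one *forward* requirement, which starts there and has length at most a known $W$.

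We exclude the backward requirements of [1], which constrain spending that has already happened. That paper rejects or relaxes them when they come too late, and makes them non-binding in its experiments.

### 3.2 Allocations and Tolerances

Slot $t$ announces a tolerance $\sigma_t\in[1,\infty]$. The slot is *idle* if $\sigma_t=\infty$.

**Definition 2 (Feasibility).** An allocation $(\epsilon_{i,t})$ of nonnegative budgets is *valid* if $\sum_{t\in I}\epsilon_{i,t}\le E$ for every requirement $(i,I,E)$. It *serves* $(\sigma_t)$ if at every non-idle slot
$$\sum_i(1-\sigma_t\epsilon_{i,t})_+\le\sigma_t .$$
An input is *feasible* if some valid allocation serves its tolerances.

**Definition 3 (Competitive ratio).** An online allocation chooses $\epsilon_{\cdot,t}$ from the tolerances and requirements revealed so far. It is *$K$-competitive* if it is always valid and serves $(K\sigma_t)$ on every feasible input.

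Both conditions are convex, so a randomized allocation can be replaced by its expectation. The next lemma relates serving to estimation error.

**Lemma 1.** (a) A valid allocation that serves $(\sigma_t)$ gives a private mechanism with root mean squared error at most $1.5\sigma_t$ at slot $t$. (b) If the reporting error of [1] for budgets $\epsilon_{\cdot,t}$ is at most $\sigma_t^2$, then these budgets serve $\sigma_t$.

*Proof.* (a) Put $y_i=\min(1,\sigma_t\epsilon_{i,t})$ and release
$$\sum_i\big(y_ix_{i,t}+(1-y_i)/2\big)+\mathrm{Lap}(\sigma_t).$$
User $i$ loses at most $\epsilon_{i,t}$, so validity and composition give privacy. The bias is at most $\sigma_t/2$ and the variance is $2\sigma_t^2$.

(b) At threshold $\epsilon_\theta$, the reporting error is at least $(\sum_i(1-p_i))^2+2/\epsilon_\theta^2$, where $p_i=\min\{1,(e^{\epsilon_{i,t}}-1)/(e^{\epsilon_\theta}-1)\}$. Thus $1/\epsilon_\theta\le\sigma_t$ and $\sum_i(1-p_i)\le\sigma_t$. By convexity, $p_i\le\min(1,\epsilon_{i,t}/\epsilon_\theta)\le y_i$. ∎

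### 3.3 Masking Rules

View slot $t$ as a real interval of *instants* of length $a_t=1/\sigma_t$. Write $\sigma(s)$ for the tolerance at instant $s$, and $|T|$ for the length of a set of instants.

A masking rule declares each user *masked* or *exposed* at each instant. Suppose that on feasible inputs:

- at most $K\sigma(s)$ users are masked at instant $s$; and
- for each requirement $(i,I,E)$, user $i$ is exposed for length at most $KE$ during $I$.

Let $\epsilon_{i,t}$ be the exposed length of $i$ in slot $t$, divided by $K$. This allocation is valid and serves $(K\sigma_t)$. To keep it valid on all inputs, cap it by the smallest remaining budget among the user's active requirements. The cap changes nothing on feasible inputs, so the allocation is $K$-competitive.

A *piece* is a requirement restricted to a subset of its instants, with the same budget. For a finite family $F$ of pieces, let $E(F)$ be the sum of their budgets. Let $F(s)$ be the set of users who own a piece of $F$ containing $s$.

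**Lemma 2.** On a feasible input, every bounded measurable set $T$ of instants satisfies
$$\int_T\big(|F(s)|-\sigma(s)\big)\,ds\le E(F).$$

*Proof.* Take a valid allocation that serves the input, and put $y_i(s)=\min(1,\sigma_t\epsilon_{i,t})$ on slot $t$. Serving gives $\sum_{i\in F(s)}y_i(s)\ge|F(s)|-\sigma(s)$. Validity bounds the integral of $y_i$ over each piece of $i$ by its budget. ∎

For an integer $B\ge2$, *band* $b\ge0$ consists of the slots with $B^{b-1}<\sigma_t\le B^b$. Its *capacity* is $c=B^b$.

## 4 Allocation for Fixed Requirements

### 4.1 Comparable Requirements

The difficulty in Example 1 comes from pairing the longer window with the larger budget.

**Proposition 1.** If $w_1\ge\dots\ge w_n$ and $E_1\le\dots\le E_n$, then masking the users $i\le2\sigma_t$ is 2-competitive.

*Proof.* A window of user $i$ lies inside a window of each of the first $i$ users. Let $T$ be its exposed instants, on which $\sigma<i/2$. Lemma 2 gives $|T|\,i/2\le iE_i$. ∎

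### 4.2 Banded Account Allocation

Cut the timeline of user $i$ into aligned *blocks*, whose length is the largest power of two not exceeding $w_i$. Each block lies in a window, and each window meets at most three blocks.

**Algorithm 1.** At an instant of a band with capacity $c$:

1. Mask every *small* class, meaning one with at most $c/M$ users.
2. Expose every *large* class, meaning one with at least $2c$ users.
3. Each remaining (*medium*) user $i$ has accounts numbered $0,1,2,\dots$ for the current block and band. Each starts with funds $E_i/c$.
4. Scan the medium users by increasing block length, breaking ties by index. Let $k$ be the number masked so far in this scan. If the user's account $k$ is nonempty, expose the user and drain that account at unit rate. Otherwise mask the user.

Steps 3 and 4 are the account scheme of [12]. Steps 1 and 2 limit the number of bands in which a user takes part in it.

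### 4.3 Analyses

**Time Cost Analysis.** Within a slot the masked set changes only when an account empties. This happens at most $n^2$ times, so a slot takes $O(n^3)$ arithmetic operations.

**Privacy Analysis.** The cap of Section 3.3 and the release of Lemma 1 give privacy on every input.

**Utility Analysis.** We first treat one band.

**Lemma 3.** On a feasible input, fewer than $2c$ medium users are masked at almost every instant of a band with capacity $c$.

*Proof.* Consider only the instants of this band, up to some slot. Number the medium users $1,\dots,N$ in scan order. Let $L_k(s)$ count the masked users among the first $k$. Suppose that $\{L_N\ge2c\}$ has positive length.

We select blocks of users $k=N,\dots,1$ in turn. Let $f_k(s)$ count the selected blocks of users above $k$ that contain $s$, and put
$$U_k=\{s:L_k(s)+f_k(s)\ge2c\}.$$
On a block $Q$ of user $k$, the function $f_k$ has a constant value $\varphi$, because later users have aligned blocks at least as long. Select $Q$ if user $k$ is masked at some $s\in Q$ with $L_k(s)+\varphi=2c$. Whether or not $Q$ is selected, $U_k\cap Q\subseteq U_{k-1}$.

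If $Q$ is selected, its account $2c-\varphi-1$ has been emptied. The instants that drained it have total length $E_k/c$ and satisfy $L_k=L_{k-1}=2c-\varphi-1$. They therefore lie in $U_{k-1}\setminus U_k$.

For the family $F$ of all selected blocks, this gives $|U_0|\ge|U_N|+E(F)/c>E(F)/c$. On $U_0$ we have $|F(s)|\ge2c$ and $\sigma(s)\le c$. Lemma 2 then gives $c|U_0|\le E(F)$, a contradiction. ∎

**Theorem 1.** For fixed requirements with at most $M$ classes, Algorithm 1 is $K$-competitive with
$$K=\max\{3B,\ 2+6\lceil\log_B(2M)\rceil\}.$$
For $B=1+\lceil\sqrt{\log_2 (2M)}\rceil$, this is $O(\log M/\log\log M)$.

*Proof.* Small classes contain at most $c$ users in total. By Lemma 3, at most $3c\le3B\sigma_t$ users are masked.

Fix a window of a class with $m$ users and budget $E$. When the class is large, $\sigma\le m/2$. By Lemma 2, these instants have total length at most $2E$ over all bands.

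The class is medium only if $m/2<c<Mm$, which holds in at most $\lceil\log_B(2M)\rceil$ bands. By Lemma 3, a user drains at most $2c$ accounts per band and block, for an exposure of at most $2E$. The window meets at most three blocks. ∎

Averaging the allocation within each class preserves validity and serving. The release then depends on the data only through the per-class counts.

## 5 Allocation for Dynamic Requirements

### 5.1 Solution

Cut time into epochs of $W$ slots and treat each epoch separately. Split every requirement at epoch boundaries, and give each part the full budget rounded up to a power of two. This preserves feasibility and costs a factor of at most 4 in exposure.

Assume $W\ge2$ and put
$$D=\lceil\log_2(2W)\rceil,\qquad L=\lceil\log_B(2D)\rceil,\qquad \eta=8/D^2.$$
Let $q$ be the least positive integer with $q(q-1)\ge2\log_2D$, and let $A=2^{q+1}$.

Consider an instant of slot $t$ in band $b$, and a requirement with budget $E$ that is active there. Its *age* is the total length of its instants so far in bands at most $b$. The requirement is

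- *relevant* if $a_t/2\le E<Wa_t$;
- *mature* if its age is at least $4E$;
- *old* if it is relevant and its age is at least $AE$.

A requirement has one *meter* per band. The meter records how long its owner has been exposed in that band while the requirement was old. Its *level* is $\lfloor\text{meter}/(\eta E)\rfloor$.

**Algorithm 2.** At an instant of slot $t$, in a band with capacity $c$, put $\mu=(8q+1)c$. Mask the union of the following sets.

1. All users with an active requirement of budget below $a_t/2$.
2. For each relevant budget value $E$, the $\lfloor\sigma_t/D\rfloor$ users whose active requirements of budget $E$ end latest.
3. The $\mu$ users whose mature requirements started latest.
4. The $\mu$ users whose old requirements have the highest levels in this band.

In each ranking a user is represented by their best-ranked requirement. Ties are broken by index. If there are too few candidates, all are masked.

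Step 2 controls the total over bands. A user who misses it has many peers with the same budget and no earlier deadline. Those peers certify that little demand can follow at much smaller tolerances.

### 5.2 Analysis

**Time Cost and Privacy Analysis.** At most $nW$ requirements are active. Within a slot, each crosses at most two age thresholds and $O(D^2)$ levels. The time per slot is therefore polynomial in $n$ and $W$. Privacy follows as in Section 4.3.

**Utility Analysis.**

**Theorem 2.** For forward requirements of length at most $W$, Algorithm 2 is $K$-competitive with
$$K=\max\{3+2(8q+1)B,\ 4(20L+57)\}.$$
For $B=1+\lceil(\log_2D)^{1/4}\rceil$, this is $O(\log\log W/\log\log\log W)$.

The proof is in Appendix 8.1.

## 6 Lower Bound

Call a mechanism *count-based* if it reads the data only through the number of ones in each class at each slot. Its memory and noise are unrestricted. The fixed-setting mechanisms of [1] are count-based, since they sample all members of a class with equal probability.

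**Theorem 3.** For every integer $K\ge1$, there are fixed requirements with $M=e^{O(K\log(2K))}$ classes and windows at most $W\le M^{4M}$ such that:

(a) no online allocation is $K$-competitive;

(b) no private count-based online mechanism has $\mathbb E(r_t-c_t)^2\le K^2\sigma_t^2$ for all data, all slots and all feasible tolerance sequences.

### 6.1 Construction

Put
$$h=(96K)^2,\quad S=64h,\quad J=50000K,\quad M=S^{J+2},\quad R=M^3 .$$
Each class $g\in[M]$ has $n_0$ users, where $n_0$ is chosen below. For $j\in[J]$, let
$$N_j=4MS^{-j-1},\qquad \sigma^{(j)}=n_0N_j,\qquad u=2^J/n_0 .$$

**Ticks.** A *tick* consists of $2^{J-j}N_j$ slots of tolerance $\sigma^{(j)}$ for each $j\in[J]$. These slots have total length $2^{-j}u$. The input has $R^M$ ticks, separated by idle slots.

**Lives.** A *unit* of class $g$ is an aligned run of $R^{g-1}$ ticks. A *frame* of class $g$ is an aligned run of $R$ such units. Tile all frames of all classes independently by *lives*, as follows. While at least $2^J$ units remain, draw a *type* $k\in\{0,\dots,J\}$ with
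$$\Pr[k\ge j]=(2S)^{-j}\qquad(0\le j\le J),$$
and lay down a life of $2^k$ units. Each leftover unit is a life of type 0.

For $j\ge1$, units $2^{j-1}+1,\dots,2^j$ of a life form its *phase* $j$. A tick is *$j$-rich* if at least $hN_j$ classes are in phase $j$.

**Requirements.** Define
$$\tau_1=2^JM,\qquad w_g=2^J\tau_g,\qquad \tau_{g+1}=R(\tau_g+w_g),\qquad E_g=3uR^{g-1}.$$
After each life of class $g$, insert $w_g$ idle slots. When several lives end together, insert them in increasing order of $g$.

By induction, a unit of class $g$ occupies at most $\tau_g$ slots, including the idle slots of lower classes. Idle slots of higher classes never fall inside a life of class $g$. Thus each life fits in one window of its class, and no such window meets two lives.

Finally, put $W=w_M$ and $n_0=12W^2$. We have $\max(M,2^JR^{M-1})\le W\le M^{4M}$, and hence
$$E_g(W+2)\le\tfrac12,\qquad M(W+2)\le n_0/2. \tag{1}$$

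The *history* at a slot records which lives have already ended. It determines the tolerances so far and the current phases, but does not reveal how long current lives will last.

At tolerance $\sigma^{(j)}$, an offline allocation can mask the few lives that will outlast phase $j$. An online allocation cannot recognize them, so it charges a long life in each of its $J$ phases.

### 6.2 Analysis

**Lemma 4.** The input is feasible with probability at least $3/4$. For each $j$, a uniformly random tick is $j$-rich with probability at least $3/4$.

**Lemma 5.** Suppose that (a) or (b) of Theorem 3 fails for these requirements. Then there are numbers $e_{g,t}\ge0$, determined by the history at $t$, such that:

(i) $\sum_{t\in I}e_{g,t}\le E_g$ for every window $I$ of class $g$;

(ii) on a feasible input, every slot of tolerance $\sigma^{(j)}$ in a $j$-rich tick satisfies
$$\sum_{g\text{ in phase }j}e_{g,t}\ge21K/n_0 .$$

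These lemmas are proved in Appendices 8.2 and 8.3.

*Proof of Theorem 3.* Suppose it fails, and take $e$ from Lemma 5. Let $X_{g,j}$ be the expected sum of $e_{g,t}$ over the slots at which class $g$ is in phase $j$.

Fix a unit of class $g$, and condition on a life being drawn there. Its type $k$ is independent of the other classes' tilings and of the earlier lives of $g$. The histories during its phase $j$ are the same for every $k\ge j$. Its expected charge in phase $j$ is therefore $(2S)^{-j}$ times its expected charge in phase $j$ given $k=J$.

Given $k=J$, the charges of all phases sum to at most $E_g$, by (i). Class $g$ has $R^{M-g+1}$ units, so
$$\sum_{j=1}^J(2S)^jX_{g,j}\le E_gR^{M-g+1}=3uR^M. \tag{2}$$

By Lemma 4, with probability at least $1/2$ the input is feasible and a random tick is $j$-rich. So (ii) gives, for every $j$,
$$(2S)^j\sum_gX_{g,j}\ge(2S)^j\cdot\frac{R^M}{2}\cdot2^{J-j}N_j\cdot\frac{21K}{n_0}=\frac{42K}{S}\,uMR^M. \tag{3}$$

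Summing (2) over $g$ and (3) over $j$ yields $14JK\le S$. But $14JK=700000K^2$ and $S=589824K^2$. ∎

**Corollary 1.** The optimal worst-case competitive ratio of online allocation is $\Theta(\log M/\log\log M)$ for fixed requirements with at most $M$ classes. For windows at most $W$, it is $\Theta(\log\log W/\log\log\log W)$, for both fixed and dynamic forward requirements.

*Proof.* In Theorem 3, both $\log M$ and $\log\log W$ are $O(K\log(2K))$. Fixed requirements are a special case of forward requirements. Theorems 1 and 2 give the upper bounds. ∎

**Remark.** The neighboring relation of [2] lets the changed row differ from slot to slot. If it may differ within a class, Theorem 3(b) holds for *all* online mechanisms. Indeed, any mechanism can be run on the database in which each class lists its ones first. This gives a count-based mechanism that is private in the sense of Definition 1.

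## 7 Conclusion

We determined, up to constants, how much accuracy online budget allocation loses under personalized $w$-event privacy with public tolerances. The loss is unbounded, and in the fixed setting it comes from incomparable requirements. It grows very slowly, even when forward requirements change at every slot. It remains open whether a mechanism that inspects individual trajectories can avoid this loss under Definition 1.

## 8 Appendix

### 8.1 Proof for Theorem 2

Fix an epoch of a feasible input. We use the following fact: a finite family of intervals has a subfamily with the same union that splits into two families of disjoint intervals. Any minimal subcover has this property. To *thin* a family of pieces is to take such a subfamily for each user.

**Lemma 6.** Let $\Omega$ be the concatenation, in time order, of the instants of bands at most $b$ within some time range. Put $c=B^b$ and let $\lambda\ge2$. Let $F$ be a family of pieces $(i,I,E_I)$, each an interval of $\Omega$ with $|I|\ge2\lambda E_I$. Its thinning $F'$ satisfies
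$$E(F')\le\int_\Omega\sigma,\qquad \int_\Omega\big(|F(s)|-8qc\big)_+\,ds\le2\lambda^{1-q}E(F').$$

*Proof.* Write $F'=F_1\cup F_2$, where each user's intervals are disjoint within each part. Lemma 2 gives $4E(F_e)-\int_\Omega\sigma\le E(F_e)$ for $e=1,2$. This proves the first bound.

Let $T=\{s:|F(s)|>8qc\}$ and $T_0=T$. For $k\ge1$, let $T_k$ be the union of the open intervals of $\Omega$ in which $T$ has density at least $\lambda^{-k}$. We claim that for every interval $I$ of $\Omega$,
$$|T_k|\le2\lambda^k|T|,\qquad |T_k\cap I|\ge\min\{|I|,\lambda^k|T\cap I|\}. \tag{4}$$
The first inequality follows by thinning a finite cover of any compact subset of $T_k$.

For the second, take $I$ open and not contained in $T_k$. Each component of $T_k\cap I$ has an endpoint in $I\setminus T_k$. The density of $T$ in that component is at most $\lambda^{-k}$, since otherwise a slight extension would put the endpoint in $T_k$. As $T_k$ contains $T$ up to a null set, summing over components proves (4).

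Pieces of $F'$ with $|T\cap I|<2\lambda^{1-q}E_I$ contribute at most $2\lambda^{1-q}E(F')$ to $\sum_I|T\cap I|$. Give every other piece the least index $k\in\{0,\dots,q-1\}$ with $\lambda^k|T\cap I|\ge2E_I$. Then $\lambda^k|T\cap I|\le|I|$, trivially if $k=0$ and by minimality otherwise. By (4),
$$|T_k\cap I|\ge\lambda^k|T\cap I|\ge2E_I .$$

Apply Lemma 2 on $T_k$ to the pieces of $F_e$ with index $k$. It gives $\frac12\sum|T_k\cap I|\le c|T_k|$, so $\sum|T\cap I|\le4c|T|$ for these pieces. Summing over the $2q$ pairs $(e,k)$ gives
$$\int_T|F(s)|\,ds\le8qc|T|+2\lambda^{1-q}E(F'). \qquad∎$$

Now fix a requirement $\rho=(i,I,E)$ and a number $\alpha\ge4$. An instant of $I$ *qualifies* if $i$ is exposed there, $\rho$ is relevant, and its age is at most $\alpha E$. For each band $b$ with a qualifying instant, let $s_b$ be the supremum of these instants. Let $V_b$ consist of the instants of $I$ up to $s_b$ in bands at most $b$. By the definition of age, $|V_b|\le\alpha E$.

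**Lemma 7.** $\big|\bigcup_bV_b\big|\le(L+2)\alpha E$.

*Proof.* Let $b^*$ be the highest band with a qualifying instant, and let $t^*$ be its last slot with one. Step 2 did not mask $i$ at $t^*$. So, counting $i$, there are $m=\lfloor\sigma_{t^*}/D\rfloor+1$ users with requirements of budget $E$ that cover $I$ from $t^*$ onward.

In bands at most $b^*-L-1$ we have $\sigma<\sigma_{t^*}/(2D)<m/2$. By Lemma 2, the instants of $I$ after $t^*$ in these bands have total length at most $2E$. They contain $V_b\setminus V_{b^*}$ for every $b\le b^*-L-1$. The other $L+1$ bands contribute at most $\alpha E$ each. ∎

*Proof of Theorem 2.* **Masks.** If Step 1 masks $m$ users, Lemma 2 on slot $t$ gives $a_t(m-\sigma_t)\le ma_t/2$. Hence $m\le2\sigma_t$. At most $D$ powers of two are relevant, so Step 2 masks at most $\sigma_t$ users. Steps 3 and 4 mask at most $2(8q+1)B\sigma_t$.

**Exposure.** We divide the exposure of $i$ during $\rho$ into four parts.

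*Not relevant.* By Step 1, these slots have $a_t\le E/W$. They contribute at most $E$.

*Relevant, with age below $4E$.* Lemma 7 with $\alpha=4$ bounds this part by $4(L+2)E$.

*Relevant, with age in $[4E,AE)$.* Take $\alpha=A$, and let $Y_b\subseteq V_b$ be these instants in band $b$. Let $F$ consist of the restrictions to $V_b$ of all requirements whose length in $V_b$ is at least four times their budget.

At $s\in Y_b$, Step 3 masks $\mu$ users with mature requirements that started no earlier than $\rho$. These requirements belong to $F$, so $|F(s)|\ge8qc+c$. Lemma 6 with $\lambda=2$ and $\Omega=V_b$ gives
$$|Y_b|\le2^{2-q}B^{-b}\int_{V_b}\sigma .$$
For each instant $s$, the sum of $\sigma(s)B^{-b}$ over the bands $b$ with $s\in V_b$ is at most 2. By Lemma 7,
$$\sum_b|Y_b|\le2^{3-q}(L+2)AE=16(L+2)E .$$

*Old.* Fix a band $b$, and let $\Omega$ consist of the epoch's instants in bands at most $b$. Call a requirement *eligible* if it is old at some instant of band $b$. An eligible requirement of budget $E'$ has length at least $AE'$ in $\Omega$, and $E'\ge1/(2c)$. Lemma 6 applies to eligible requirements with $\lambda=2^q$, for which $2\lambda^{1-q}\le2/D^2=\eta/4$.

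For $s$ in band $b$, let $P_\ell(s)$ be the set of users with an old requirement of level at least $\ell$. Let $\Psi_\ell$ be the least value of $E(F)$ over eligible families with $P_\ell(s)\subseteq F(s)$ for all such $s$. Each slot contributes at most 1 to $\int_\Omega\sigma$, so Lemma 6 gives $\Psi_0\le W$.

Thin the family of requirements that reach level $\ell+1$. The result covers $P_{\ell+1}$. Each of its members, of budget $E'$, was exposed for length $\eta E'$ while old and at level $\ell$. By Step 4, at most $(|P_\ell(s)|-\mu)_+$ users of $P_\ell(s)$ are exposed at $s$. Each of them owns at most two members containing $s$. Hence, by Lemma 6,
$$\eta\Psi_{\ell+1}\le2\int\big(|P_\ell(s)|-\mu\big)_+\,ds\le\frac\eta2\,\Psi_\ell .$$
It follows that $\Psi_D\le W2^{-D}<1$.

If a user in $P_D(s)$ were exposed, then $|P_D(s)|>\mu$, and so $\Psi_D>\mu/(2c)>1$. Therefore the meter of $\rho$ never exceeds $D\eta E$. Since $\rho$ is relevant in at most $D+1\le2D$ bands, this part is at most $2D^2\eta E=16E$.

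The four parts sum to at most $(20L+57)E$. The preprocessing multiplies this by at most 4. For the stated $B$, we have $qB=O((\log D)^{3/4})$ and $L=O(\log D/\log\log D)$. ∎

### 8.2 Proof for Lemma 4

A drawn life has expected length at most $\sum_kS^{-k}\le2$ units. The drawn lives cover at least $R-2^J\ge R/2$ units of a frame. By Wald's identity, their expected number is $\nu R$ for some $\nu\in[1/4,1]$.

By the same identity, a uniformly random unit is in phase $j$ with probability $\nu(2S)^{-j}2^{j-1}\ge S^{-j}/8$. It belongs to a life of type $k\ge1$ with probability at most $S^{-k}$.

The base-$R$ digits of a uniformly random tick are independent. They give its positions in the frames of the different classes. The states of the classes at that tick are therefore independent.

**Richness.** The number of classes in phase $j$ is binomial with mean at least $MS^{-j}/8=2hN_j\ge S^2/8$. By the Chernoff bound, it is below $hN_j$ with probability at most $e^{-S^2/64}\le1/4$.

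**Feasibility.** For $k\in[J]$, put $Q_k=2MS^{-k}$. Call a tick *$(g,k)$-crowded* if at least $Q_k$ classes below $g$ have current type $k$. We show that with probability at least $3/4$, for all $g$ and $k$, at most a $2^{-J}$ fraction of the ticks of every unit of class $g$ are $(g,k)$-crowded.

For $g\le2$ no tick is crowded. For $g\ge3$, a unit of class $g$ consists of $R$ frames of class $g-2$. In each such frame, consider the fraction of ticks at which at least $Q_k-1$ of the classes $1,\dots,g-2$ have type $k$. The average of these $R$ fractions bounds the crowded fraction.

The fractions are independent. By the Chernoff bound, each has mean at most $e^{-MS^{-k}/12}\le e^{-S^2/12}\le2^{-J-1}$. By Hoeffding's inequality, their average exceeds $2^{-J}$ with probability at most $e^{-R4^{-J}/2}\le e^{-M^2/2}$. There are at most $2JR^M$ pairs of a unit and a type, and $2JM^{3M}e^{-M^2/2}\le1/4$. This proves the claim.

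On this event, use the following offline allocation. At tolerance $\sigma^{(j)}$ and for each $k>j$, mask the $Q_k$ lowest-numbered classes of current type $k$, or all of them if there are fewer. Charge every other user $1/\sigma^{(j)}$. Since $\sum_{k>j}Q_k\le N_j$, this serves the tolerances.

A life of class $g$ and type $k$ has $2^kR^{g-1}$ ticks. Its charges at scales $j\ge k$ total at most
$$2^kR^{g-1}\sum_{j\ge k}2^{-j}u\le2uR^{g-1}.$$
At scales $j<k$ it is charged only in $(g,k)$-crowded ticks. These number at most $R^{g-1}$ and cost at most $u$ each. The total is at most $E_g$. No window meets two lives, so the allocation is valid. ∎

### 8.3 Proof for Lemma 5

Consider a slot $t$ of tolerance $\sigma=\sigma^{(j)}$ in a $j$-rich tick. Choose the first $hN_j$ classes in phase $j$, and split them into groups $G_1,\dots,G_h$ of $N_j$ classes. Each group has exactly $\sigma$ users. These choices depend only on the history.

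**If (a) fails.** Let $e_{g,t}$ be the average budget of class $g$ under a $K$-competitive allocation. Validity gives (i). Serving $K\sigma$ forces the budgets of the $h\sigma$ chosen users to sum to at least
$$\frac{h\sigma-K\sigma}{K\sigma}\ge21K .$$
This gives (ii).

**If (b) fails.** We extract an allocation from the mechanism. Changing the counts of class $g$ by at most one at each slot of a window can be realized by changing a single user. Such a change multiplies output probabilities by at most $e^{E_g}$.

For a real array $z$ with entries in $[1,1+n_0/2]$, run the mechanism on the counts $\lfloor z_{g,t}+U_{g,t}\rfloor$, where the $U_{g,t}$ are independent and uniform on $[0,W]$. By (1), these counts and their shifts by one lie in $[0,n_0]$. Let $P_t(z)$ be the law of $(r_1,\dots,r_t)$. For $t\le t'$, define the signed measure
$$\partial_{g,t}P_{t'}(z)=\frac{P_{t'}(z\mid U_{g,t}=W)-P_{t'}(z\mid U_{g,t}=0)}{W}. \tag{5}$$
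The law $P_{t'}(z)$ is continuous in $z$ and multilinear on each unit cell. Formula (5) is its partial derivative whenever $z_{g,t}$ is not an integer.

Now make $z$ random. At each slot with chosen groups, draw fresh independent uniforms $\theta_1,\dots,\theta_h$ on $[0,1]$, and put $z_{g,t}=1+\theta_an_0/2$ for $g\in G_a$. Set all other entries to 1. Define
$$e_{g,t}=\tfrac16\,\mathbb E_z\big\|\partial_{g,t}P_t(z)\big\|_1$$
for chosen pairs $(g,t)$, and $e_{g,t}=0$ otherwise. The mechanism is online, so this depends only on the history at $t$.

*Proof of (i).* Let $I$ be a window of class $g$ ending at $t'$, and write $E=E_g$. Taking a marginal does not increase the norm of a signed measure. It thus suffices to show, for every $z$, that
$$\sum_{t\in I}\|\partial_{g,t}P_{t'}(z)\|_1\le6E .$$

There are finitely many count arrays up to $t'$, so their output laws have densities with respect to one measure. Fix an output outside a null set. For $v$ in the box $z_{g,I}+[-1,W+1]^I$, let $f(v)$ be its density when class $g$ has counts $\lfloor v\rfloor$ on $I$ and all other counts are generated as above.

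Applying privacy at most $W+1$ times gives $f(v)\le e^{E(W+1)}f(z_{g,I})$. If $\|v-v'\|_\infty\le1$, privacy and (1) then give
$$|f(v)-f(v')|\le Ee^{E(W+1)}f(z_{g,I})\le\Lambda,\qquad\Lambda:=2Ef(z_{g,I}).$$

Put $\bar f(v)=\mathbb Ef(v+U_{g,I})$. Let $\xi\in\{\pm1\}^I$ contain the signs of the derivatives $\partial_t\bar f(z_{g,I})$, defined as in (5). Along the segment from $z_{g,I}$ to $z_{g,I}+\xi$, the value of $\bar f$ changes by at most $\Lambda$. By (5), each partial derivative changes by at most $2\Lambda/W$. Integrating along the segment gives
$$\sum_{t\in I}|\partial_t\bar f(z_{g,I})|\le\Lambda+|I|\cdot\frac{2\Lambda}{W}\le6Ef(z_{g,I}).$$
Integrating over outputs proves (i).

*Proof of (ii).* Fix a slot $t$ with chosen groups on a feasible input. By (1), the total count differs from $(\sigma/2)\sum_a\theta_a$ by at most $M(W+1)\le\sigma$. Put
$$Y=\sum_a(\theta_a-\tfrac12),\qquad Z=2r_t/\sigma-h/2 .$$
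Accuracy gives $\mathbb E|Z-Y|\le2(K+1)\le4K$.

Since $\mathbb EY^2=h/12$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$, Hölder's inequality gives $\mathbb E|Y|\ge\sqrt h/6=16K$. Hence
$$\mathbb E[Y\operatorname{sign}Z]\ge\mathbb E|Y|-2\,\mathbb E|Z-Y|\ge8K .$$

Let $\phi=\mathbb E[\operatorname{sign}Z\mid z]$. Integrating by parts in each $\theta_a$, and then applying the chain rule,
$$\mathbb E[Y\phi]=\sum_a\mathbb E\Big[\frac{\theta_a(1-\theta_a)}2\,\frac{\partial\phi}{\partial\theta_a}\Big]\le\frac18\cdot\frac{n_0}2\sum_a\sum_{g\in G_a}6e_{g,t}.$$
The chosen classes therefore satisfy $\sum_ge_{g,t}\ge64K/(3n_0)\ge21K/n_0$. ∎
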